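# The Price of Explainability in Policy Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment rules are often restricted to small decision trees so that they can be explained. Sawarni, Jin, Whitehouse and Syrgkanis (2025) showed that a learner who may abstain for a small bonus competes with the best such tree at a rate of order $1/n$, rather than $1/\sqrt n$. Their policy, however, overlays two trees, which can double the depth and square the number of leaves. We determine how much of this growth is unavoidable by finding the minimax regret, up to constant factors, under depth and leaf budgets on the output. Against trees of depth $k$, the doubling is necessary: depth $2k-1$ forces regret $\Omega(1/\sqrt n)$. The squaring is not. With known propensities, $\Theta(k^2 2^k)$ leaves are necessary and sufficient to match the unconstrained rate. The quadratic growth returns in two settings. With black-box nuisance estimates, $\Theta(4^k)$ leaves are needed, and against unbalanced trees or rule lists with $s$ leaves, $\Theta(s^2)$ are needed. One algorithm, which grafts abstaining leaves onto the empirical welfare maximizer, attains all of these rates.

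## 1 Introduction

A treatment rule used in medicine or public policy must usually be read and approved by people. This is a main reason to learn shallow decision trees, and trees of depth three are the motivating example of Sawarni et al. (2025). In their framework, a policy may abstain, and it then earns the value of a random guess plus a bonus $p$. For a class of VC dimension $d$ and overlap $\kappa$, they obtain regret $\tilde O(d/(p\kappa^2 n))$ with no margin or realizability assumption.

The returned policy is more complex than the policies it competes with. It abstains where two near-optimal policies disagree, so a benchmark of depth 3 with 8 leaves can produce an output of depth 6 with 64 leaves. It is not clear whether this is an artifact of the algorithm. One might hope to get the same rate by relabelling a few leaves of a single tree.

We settle this question with matching upper and lower bounds. The contributions are as follows.

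1. In Section 3.1, we find the minimax regret against depth-$k$ trees when the output has $j$ extra levels and $t\ge j$ extra leaves. Each extra level roughly halves the dimension in the $1/\sqrt n$ term, which disappears only at depth $2k$. From then on, the budget inflates the optimal fast rate by a factor of order $1+k^22^k/t$.
2. In Section 3.2, we treat unknown propensities. The budget inflates the nuisance term of the doubly robust bound by a different factor, of order $1+4^k/t$.
3. In Section 4, we apply the same tools to trees with $s$ leaves and to rule lists, where the quadratic growth is necessary even in randomized experiments. We also find the exact number of leaves at which $O(1/n)$ regret first becomes possible. For the depth-three benchmark, the answer is depth 6 and 11 leaves.

**Related work on abstention.** The reject option goes back to Chow (1970). Bousquet and Zhivotovskiy (2021) proved that it yields fast agnostic rates in classification, and Puchkin and Zhivotovskiy (2021) simplified their method to a mid-point algorithm. Both build on the star algorithm of Audibert (2007). Our algorithm is a variant that abstains on only part of a disagreement region. In related problems, learners that must output a member of the benchmark class are known to have slow rates (Juditsky et al., 2008; Ben-David and Urner, 2014). Those results do not say how far outside the class a learner must go.

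**Policy learning and trees.** Empirical welfare maximization (EWM) is analyzed by Kitagawa and Tetenov (2018) and Athey and Wager (2021), and Zhou et al. (2023) give an exact tree search. Xu et al. (2026) prove oracle inequalities for optimal trees without abstention. Bressan et al. (2024) study the depth needed to approximate a concept. Trees that decide only part of the population appear in Heile et al. (2026) and Schwartz et al. (2026). We know of no earlier bound relating the size of an abstaining tree to the possibility of fast rates.

Our testing argument is a hypercube argument of the kind used by Massart and Nédélec (2006). The model of Section 3.2 and its random-sign perturbation follow Robins et al. (2009), Balakrishnan et al. (2023), and Jin and Syrgkanis (2024). The new ingredients are covariate distributions on which small trees cannot abstain profitably, and a level-by-level analysis of EWM that matches them.

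## 2 Notation and Preliminaries

The data are $n$ i.i.d. copies of $(X,D,Y)$, with treatment $D\in\{0,1\}$, potential outcomes $Y(0),Y(1)\in[0,1]$, and $Y=Y(D)$. The covariate $X$ consists of $N$ binary *features*, on which trees may split, and a further coordinate $U\in[0,1]$, on which they may not. The coordinate $U$ matters only in Section 3.2. Write
$$g_o(d,x)=\mathbb E[Y(d)\mid X=x],\qquad \tau_o=g_o(1,\cdot)-g_o(0,\cdot),\qquad p_o(x)=\mathbb P(D=1\mid X=x).$$

**Assumption 1.** $(Y(0),Y(1))\perp D\mid X$, and $p_o(x)\in[\kappa,1-\kappa]$ for some $\kappa\in(0,1/2]$.

**Policies.** We code treatment, control and abstention as $+1$, $-1$ and $0$. Let $\Pi_k$ be the non-abstaining trees of depth at most $k$, and let $\Lambda_s$ be those with at most $s$ leaves. Let $\mathcal A(K,L)$ be the policies computed by trees with labels in $\{-1,0,+1\}$, depth at most $K$, and at most $L$ leaves.

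**Policy value.** Fix a bonus $p\in(0,1/10]$. For a policy $f$, put
$$W(f)=\tfrac12\mathbb E[\tau_o(X)f(X)],\qquad a(f)=\mathbb P(f(X)=0).$$
The value of $f$ is $\frac12\mathbb E[Y(0)+Y(1)]+W(f)+p\,a(f)$. The abstaining regret of Sawarni et al. against a class $\Pi$ is therefore
$$\mathrm{Reg}(f)=W(\pi^*)-W(f)-p\,a(f),\qquad \pi^*\in\arg\max_{\pi\in\Pi}W(\pi).$$
It is at most 1 and may be negative. We study the minimax regret
$$\mathcal R_n(\Pi,\mathcal A)=\inf_{\tilde\pi}\ \sup_P\ \mathbb E\,\mathrm{Reg}(\tilde\pi).$$
The supremum is over laws satisfying Assumption 1. The infimum is over possibly randomized learners that know $p_o$ and output a member of $\mathcal A$.

Throughout,
$$\alpha=\sqrt{\frac{\log N}{\kappa n}}.$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $x\wedge y=\min\{x,y\}$.

## 3 Abstention under Depth and Leaf Budgets

Let $\pi,\pi'\in\Pi$, and let $B$ be a union of leaves of $\pi$. The *graft* $\pi[B,\pi']$ abstains on $B\cap\{\pi\ne\pi'\}$ and follows $\pi$ elsewhere. Taking $B$ to be the whole space gives the mid-point policies of earlier work. Smaller sets $B$ give smaller trees.

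> **Algorithm 1: Grafted welfare maximization**
>
> 1. **Input:** a sample, a score $\xi(X,D,Y)$, a benchmark $\Pi$, an output class $\mathcal A\supseteq\Pi$, and the bonus $p$. Set $W_n(f)=\frac12\mathbb E_n[\xi f(X)]$.
> 2. **EWM:** compute $\hat\pi\in\arg\max_{\pi\in\Pi}W_n(\pi)$.
> 3. **Candidates:** let $\mathcal G$ be the grafts $\hat\pi[B,\pi']$ that belong to $\mathcal A$.
> 4. **Return** $\tilde\pi\in\arg\max_{f\in\mathcal G}\{W_n(f)+\frac p2\mathbb P_n(f(X)=0)\}$.

### 3.1 Known Propensities

With known propensities we use the inverse propensity score
$$\xi=\frac{DY}{p_o(X)}-\frac{(1-D)Y}{1-p_o(X)}.$$

**Theorem 1.** *Let $k\ge2$, $s=2^k$ and $N\ge s^2$. Let $0\le j\le k$ and $t\ge j$ be integers. Define*
$$F_0=0,\qquad F_h=\frac{\alpha^2}{p}\Big(s+\frac{h^2s^2}{t}\Big)\quad(h\ge1).$$
*Then, for every $n$,*
$$\mathcal R_n\big(\Pi_k,\mathcal A(k+j,s+t)\big)\ \asymp\ 1\wedge\min_{0\le h\le j}\Big\{\alpha\sqrt{2^{k-h}-1}+F_h\Big\}.$$
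*Algorithm 1 attains the upper bound. If the depth budget exceeds $2k$, the formula for $j=k$ still holds.*

The proof is in Appendix A. When $n$ is large relative to the other parameters, the rate simplifies to
$$\mathcal R_n\asymp\begin{cases}\sqrt{\dfrac{2^{k-j}\log N}{\kappa n}},& j<k,\\[3mm] \dfrac{2^k\log N}{p\,\kappa\, n}\Big(1+\dfrac{k^22^k}{t}\Big),& j=k.\end{cases}$$
The proof also shows that, for large $n$, no learner with any output class improves on $2^k\log N/(p\kappa n)$. Matching this rate therefore takes depth $2k$ and $\Theta(k^22^k)$ leaves.

**Remark 1.** All of our lower bounds use laws whose Bayes policy lies in the benchmark class, so realizability does not help. All of our upper bounds also hold with probability $1-\delta$ if $\log N$ is replaced by $\log(N/\delta)$.

The following heuristic explains the factor $k^2$. A complete tree has $2^{k-h}$ splits at height $h$. If near-ties among these splits affect a mass $r_h$, then EWM loses about $\alpha\sqrt{2^{k-h}r_h}$. The affected region can be scattered over $2^{k+h}$ cells, so $t$ new leaves recover about $pt\,r_h/2^{k+h}$.

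If each cell has mass $x$, these quantities are $\alpha s\sqrt x$ and $ptx$ at every height. The losses from the $k$ heights add up, while the $t$ leaves can be spent only once. Maximizing $k\alpha s\sqrt x-ptx$ over $x$ gives order $k^2s^2\alpha^2/(pt)$.

### 3.2 Unknown Propensities: Doubly Robust Learner

Suppose now that the learner does not know $p_o$. It is instead given fixed estimates $\hat p\in[\kappa,1-\kappa]$ and $\hat g\in[0,1]$ whose product error satisfies
$$\mathbb E\Big[(\hat p(X)-p_o(X))^2\sum_{d=0}^1(\hat g(d,X)-g_o(d,X))^2\Big]\le\eta^2. \tag{1}$$
Let $\mathcal R_n^\eta$ be the minimax regret over all triples $(P,\hat p,\hat g)$ satisfying Assumption 1 and (1). For fixed $\kappa$, Theorem 2 of Sawarni et al. bounds the cost of nuisance estimation by $O(\eta^2/p)$. We run Algorithm 1 with the doubly robust score
$$\xi=\hat g(1,X)-\hat g(0,X)+\frac{D\,(Y-\hat g(1,X))}{\hat p(X)}-\frac{(1-D)(Y-\hat g(0,X))}{1-\hat p(X)}.$$

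**Theorem 2.** *Let $k\ge2$, $s=2^k$, $N\ge s^2$ and $\kappa\le1/4$. Let $\mathcal A=\mathcal A(K,s+t)$ with $K\ge2k$ and $t\ge2k$. Up to constants depending only on $\kappa$,*
$$\mathcal R_n^\eta(\Pi_k,\mathcal A)\ \asymp\ \mathcal R_n(\Pi_k,\mathcal A)+\min\Big\{1,\ \eta,\ \frac{\eta^2}{p}\Big(1+\frac{4^k}{t}\Big)\Big\}.$$
*Algorithm 1 attains the upper bound without knowing $\eta$.*

The proof is in Appendix B. Keeping the nuisance term at $O(\eta^2/p)$ thus requires $\Omega(4^k)$ leaves. Sampling error accumulates over many splits, most of which are low in the tree and cheap to repair. Nuisance error can instead be concentrated on the root split, which is the most expensive one to repair.

## 4 Applications

### 4.1 Unbalanced Trees and Rule Lists

Explainability is also commonly enforced by limiting the number of leaves. A *rule list* is a tree in which every internal node has a leaf as a child.

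**Theorem 3.** *Let $s\ge3$, $N\ge s^2$ and $L\ge2s-1$. Let $\Pi$ be either $\Lambda_s$ or the class of rule lists in $\Lambda_s$. Then*
$$\mathcal R_n\big(\Pi,\mathcal A(\infty,L)\big)\ \asymp\ \min\Big\{1,\ \alpha\sqrt s,\ \frac{s\alpha^2}{p}\Big(1+\frac{s^2}{L}\Big)\Big\},$$
*and Algorithm 1 attains the upper bound.*

For $s=2^k$, the classes $\Pi_k$ and $\Lambda_s$ have the same unconstrained minimax rate. Attaining it takes $\Theta(s\log^2s)$ leaves for the first and $\Theta(s^2)$ for the second. The proofs for this section are in Appendix C.

### 4.2 The Smallest Trees with Fast Rates

Theorems 1 and 3 give $O(1/n)$ regret with $2^k+k$ and $2s-1$ leaves, respectively. Neither number can be reduced by one.

**Proposition 1.** *Under the conditions on $k$, $s$, $N$ and $\Pi$ in Theorems 1 and 3, respectively,*
$$\mathcal R_n\big(\Pi_k,\mathcal A(\infty,2^k+k-1)\big)\gtrsim1\wedge\frac1{\sqrt{\kappa n}},\qquad \mathcal R_n\big(\Pi,\mathcal A(\infty,2s-2)\big)\gtrsim\frac1s\wedge\frac1{\sqrt{s\kappa n}}.$$

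### 4.3 Computation

Sawarni et al. ask for an efficient implementation of their learner for trees. For $\Pi_k$, our guarantees can be attained in time $\mathrm{poly}(2^k)\,nN^k$. Up to the polynomial factor, this is the cost of EWM by recursive tree search.

Indeed, Lemma 1 below holds for any subfamily of $\mathcal G$ containing $\hat\pi$, and the other proofs use only the grafts built in Lemma 2. Each of these specifies a height $h\le k$ and one of two kinds of region:

- a group of leaves from a fixed partition, to which subtrees of depth $h$ are attached;
- a single leaf followed by a path of length $h-h'$, to which a subtree of depth $h'$ is attached.

Once the region is fixed, Step 4 is a weighted classification problem over the subtrees, which recursive search solves.

## 5 Conclusion

Fast rates from abstention require larger trees than the benchmark. The doubled depth of the mid-point policy cannot be improved at all. Its squared size can be reduced to nearly linear for balanced benchmarks with known propensities, but not for rule lists or under black-box nuisance error.

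Our sharp rates assume $N\ge s^2$, and Theorem 2 does not track the dependence on $\kappa$. Below the leaf thresholds of Proposition 1, we have not determined the dependence on $k$ or $s$ in every case. Other output formats, such as decision diagrams, remain to be studied.

## A Missing Proofs from Section 3.1

**Additional notation.** The letter $C$ denotes absolute constants. Members of $\Pi_k$ are written as complete trees of depth $k$, with repeated features allowed. The *height* of a node is $k$ minus its depth. We identify a leaf with its cell, which is a conjunction of *literals* of the form "feature $=0$" or "feature $=1$".

### A.1 The Upper Bound

So that Appendix B can reuse the argument, we allow any score with $|\xi|\le\sigma$ and $\mathbb E[\xi^2\mid X]\le\sigma$, where $\sigma\ge1$. For $\delta\in(0,1)$, put
$$\bar W(f)=\tfrac12\mathbb E[\xi f(X)],\qquad \beta=\sqrt{\sigma\log(N/\delta)/n}.$$
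For the inverse propensity score, $\bar W=W$ and $\sigma=2/\kappa$.

Let $m\ge1$, and fix at most $N^{5m}$ functions $\psi$ with $|\psi|\le\sigma$ and $\mathbb E\psi^2\le\sigma r_\psi$. By Bernstein's inequality and a union bound, with probability at least $1-2^{-m}\delta$ they all satisfy
$$|(\mathbb E_n-\mathbb E)\psi|\le C\big(\beta\sqrt{m\,r_\psi}+m\beta^2\big). \tag{2}$$

Define the available gain
$$\mathsf G=\max_{f\in\mathcal G}\big\{\bar W(f)-\bar W(\hat\pi)+\tfrac p4a(f)\big\}.$$
Since $\hat\pi\in\mathcal G$, we have $\mathsf G\ge0$.

**Lemma 1.** *Suppose $\Pi\subseteq\Lambda_s$, $N\ge8$ and $s\beta^2\le1$. With probability at least $1-2^{-s}\delta$,*
$$\bar W(\tilde\pi)-\bar W(\hat\pi)+\tfrac{3p}4a(\tilde\pi)\ \ge\ \mathsf G-C\min\{s\beta^2/p,\ \beta\sqrt s\}.$$

*Proof.* There are at most $(8N)^s$ labelled trees with at most $s$ leaves, and hence at most $N^{5s}$ triples $(\pi,B,\pi')$. For $f=\pi[B,\pi']$, let $\psi_f=\frac12\mathbf 1\{f=0\}(p-\xi\pi)$. Then
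$$\mathbb E\psi_f=\bar W(f)-\bar W(\pi)+\tfrac p2a(f),\qquad \mathbb E\psi_f^2\le\sigma a(f).$$
Apply (2) with $m=s$, and use either the AM–GM inequality or $a(f)\le1$. This gives, for all triples,
$$|(\mathbb E_n-\mathbb E)\psi_f|\le\tfrac p4a(f)+C\min\{s\beta^2/p,\ \beta\sqrt s\}.$$
The output $\tilde\pi$ maximizes $\mathbb E_n\psi_f$ over $\mathcal G$. Applying the last display to $\tilde\pi$ and to the maximizer defining $\mathsf G$ proves the claim. ∎

**Lemma 2.** *In the setting of Theorem 1, let $1\le h\le j$, and let $\pi'\in\Pi_k$ have the same top $k-h$ levels as $\hat\pi$. Then*
$$\tfrac12\big(\bar W(\pi')-\bar W(\hat\pi)\big)+\tfrac p4\mathbb P(\pi'\ne\hat\pi)\le m_h\mathsf G,\qquad m_h=1+\frac{2^{h+1}s}{t-h+1}.$$

*Proof.* Consider the additive set function $\Phi(A)=\mathbb E[\mathbf 1_A(X)(p/4-\xi\hat\pi(X)/2)]$. The left side equals $\Phi(\{\pi'\ne\hat\pi\})$. If $A$ is the abstention set of a member of $\mathcal G$, then $\Phi(A)\le\mathsf G$. It therefore suffices to partition $\{\pi'\ne\hat\pi\}$ into at most $m_h$ such sets.

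On each leaf of $\hat\pi$, the policy $\pi'$ is computed by one of its subtrees of height $h$. Attaching this subtree, or part of it, keeps the depth at most $k+j$.

Suppose first that $t\ge2^h-1$. We can attach the whole subtree under any $l=\lfloor t/(2^h-1)\rfloor\ge t/2^{h+1}$ leaves. Partition the leaves of $\hat\pi$ into $\lceil s/l\rceil\le m_h$ groups $B$ of size at most $l$, and use the grafts $\hat\pi[B,\pi']$.

Otherwise, choose $0\le h'<h$ with $2^{h'}\le t-h+1<2^{h'+1}$. Take a leaf $Q$ of $\hat\pi$ and a node $u$ of height $h'$ in the corresponding subtree of $\pi'$. Attach under $Q$ the path to $u$ and the subtree below $u$. This adds $h-h'+2^{h'}-1\le t$ leaves.

The resulting tree can abstain exactly on the points of $Q$ that reach $u$ and have $\pi'\ne\hat\pi$. This policy is the graft $\hat\pi[Q,\pi'']$, where $\pi''$ is $\pi'$ with every leaf not below $u$ given the label of $Q$. There are $s2^{h-h'}\le m_h$ pairs $(Q,u)$, and their abstention sets partition $\{\pi'\ne\hat\pi\}$. ∎

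For $1\le h\le k$ and each assignment of features to the top $k-h$ levels, fix in advance a maximizer of $\bar W$ among the trees extending that assignment. Let $\pi^{[h]}$ be the maximizer associated with the top $k-h$ levels of $\hat\pi$. Put $\pi^{[0]}=\hat\pi$ and $r_h=\mathbb P(\pi^{[h]}\ne\hat\pi)$. The next lemma telescopes over these hybrids, in the manner of the performance difference lemma of Kakade and Langford (2002).

**Lemma 3.** *With probability at least $1-\delta/2$,*
$$\max_{\Pi_k}\bar W-\bar W(\hat\pi)\le C\beta\sum_{h=1}^k\sqrt{2^{k-h}r_h}+Cs\beta^2.$$

*Proof.* The tree $\pi^{[k]}$ maximizes $\bar W$, and $\hat\pi$ maximizes $W_n$. So the left side is at most
$$(W_n-\bar W)(\hat\pi-\pi^{[k]})=\sum_{h=1}^k(W_n-\bar W)(\pi^{[h-1]}-\pi^{[h]}).$$
The pair $(\pi^{[h-1]},\pi^{[h]})$ is determined by the top $k-h+1$ levels of $\hat\pi$, together with its leaf labels if $h=1$. It therefore lies in a fixed set of at most $N^{2m}$ pairs, where $m=2^{k-h+1}$. Its two members disagree with probability at most $r_{h-1}+r_h$. Apply (2) for each $h$ and sum, using $r_0=0$. ∎

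*Proof of the upper bound in Theorem 1.* Let $\rho(\alpha)$ denote the minimum over $h$ in the theorem, and let $\rho(\beta)$ be the same expression with $\beta$ in place of $\alpha$. If $s\beta^2>1$, then $\rho(\beta)\ge1/2$, so $\mathrm{Reg}\le2\rho(\beta)$ trivially.

Assume $s\beta^2\le1$, and work on the events of Lemmas 1 and 3. We have $s\beta^2\le\min\{s\beta^2/p,\beta\sqrt s\}\lesssim\rho(\beta)$. Lemma 1 therefore gives
$$\bar W(\tilde\pi)-\bar W(\hat\pi)+\tfrac{3p}4a(\tilde\pi)\ge\mathsf G-C\rho(\beta). \tag{3}$$

Let $h$ attain $\rho(\beta)$. Since $\bar W(\pi^{[i]})\ge\bar W(\hat\pi)$, Lemma 2 gives $r_i\le4m_i\mathsf G/p$ for $1\le i\le h$. Also,
$$\sum_{i=1}^h(t-i+1)^{-1/2}\le2\big(\sqrt t-\sqrt{t-h}\big)\le\frac{2h}{\sqrt t}\qquad(h\ge1).$$
Using $r_i\le1$ for $i>h$, we obtain
$$\sum_{i=1}^k\sqrt{2^{k-i}r_i}\le6\sqrt{\frac{\mathsf G}p}\Big(\sqrt s+\frac{hs}{\sqrt t}\Big)+3\sqrt{2^{k-h}-1},$$
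where the first term is absent if $h=0$. Lemma 3 and AM–GM now give
$$\max_{\Pi_k}\bar W-\bar W(\hat\pi)\le\tfrac12\mathsf G+C\rho(\beta). \tag{4}$$

Since $\bar W=W$, (3) and (4) show that $\mathrm{Reg}(\tilde\pi)\lesssim\rho(\beta)$ with probability at least $1-\delta$. Finally,
$$\rho(\beta)\le(\beta/\alpha)^2\rho(\alpha)\le2\big(1+\log(1/\delta)\big)\rho(\alpha).$$
Integrating the tail and using $\mathrm{Reg}\le1$ proves the bound. ∎

### A.2 A Testing Lemma

A *design* consists of a distribution $\mu$ on $\{0,1\}^N$, a partition of its support into sets $H$ and $(G_v)_{v\in I}$, and policies $\pi_c\in\Pi$ indexed by $c\in[M]^I$, where $M\ge2$. We require two properties.

- On $H$, all the $\pi_c$ equal a common function $\lambda$.
- On $G_v$, the policy $\pi_c$ depends only on $c_v$. Moreover, $\mu(G_v\cap\{\pi_c\ne\pi_{c'}\})=w_v>0$ whenever $c_v\ne c'_v$.

Features that a design does not use are set to zero. Write $G=\bigcup_vG_v$ and
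$$\ell(f)=\int_H|f-\lambda|\,d\mu,\qquad \mathsf S=\max_{f\in\mathcal A}\big(\mu(f=0)-4\ell(f)\big)_+,\qquad \gamma=\sqrt{\frac{\log M}{\kappa n}}.$$
The *slack* $\mathsf S$ measures how much an allowed policy can abstain without paying for it on $H$. Note that $\mu(H\cap\{f=0\})\le\ell(f)$. Unless stated otherwise we take $M=\lfloor\sqrt N\rfloor$, so that $\gamma\asymp\alpha$.

**Lemma 4.** *Given a design, let $0<\epsilon_v\le3/10$ satisfy $\epsilon_v\sqrt{w_v}\le\gamma/8$ for all $v$.*

*(a) $\mathcal R_n(\Pi,\mathcal A)\ge\frac1{14}\sum_v\epsilon_vw_v-p\,\mathsf S$.*

*(b) If every $\epsilon_v\ge3p$, then $\mathcal R_n(\Pi,\mathcal A)\ge\frac1{42}\sum_v\epsilon_vw_v$ for any output class $\mathcal A$.*

*Proof.* Define a law $P_c$ as follows. The features have law $\mu$, and $U=0$ and $p_o\equiv\kappa$. On $H$, set $Y(1)=(1+\lambda)/2$ and $Y(0)=(1-\lambda)/2$. On $G_v$, set $Y(0)=1/2$ and $Y(1)\sim\mathrm{Ber}(\frac12+\epsilon_v\pi_c)$.

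Then $\pi_c$ is the Bayes policy. Since $1-\pi_cf=|f-\pi_c|$,
$$\mathrm{Reg}(f)=\tfrac12\ell(f)+\sum_v\frac{\epsilon_v}2\,d_v(f)-p\,\mu(f=0),\qquad d_v(f)=\int_{G_v}|f-\pi_c|\,d\mu. \tag{5}$$

Draw $c$ uniformly. Let $\hat c_v$ index the labelling of $G_v$ closest to $\tilde\pi$ in $L_1(\mu)$. Distinct labellings are at distance $2w_v$, so $\hat c_v\ne c_v$ implies $d_v(\tilde\pi)\ge w_v$.

Fix the other coordinates of $c$. Let $\mathbb P_a$ be the joint law of the sample and the learner's randomness when $c_v=a$. For $\epsilon\le3/10$, the $\chi^2$ divergence between $\mathrm{Ber}(\frac12\pm\epsilon)$, in either direction, is $4\epsilon^2/(\frac14-\epsilon^2)\le25\epsilon^2$. Hence
$$1+\chi^2(\mathbb P_a\,\|\,\mathbb P_1)\le\exp(25\,n\kappa w_v\epsilon_v^2)\le\sqrt M.$$
Two applications of Cauchy–Schwarz give
$$\frac1M\sum_a\mathbb P_a(\hat c_v=a)\le\frac{M^{1/4}}M\sum_a\sqrt{\mathbb P_1(\hat c_v=a)}\le M^{-1/4}\le\frac67.$$
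Therefore
$$\mathbb E\,d_v(\tilde\pi)\ge w_v/7. \tag{6}$$

For (a), combine (5) and (6) with $p\,\mu(f=0)\le p\,\mathsf S+\frac12\ell(f)$. For (b), use $\mathbf 1\{f=0\}\le|f-\pi_c|$ in (5). This gives $\mathrm{Reg}(f)\ge\sum_v\epsilon_vd_v(f)/6$, and (6) finishes the proof. ∎

Taking $\epsilon_v=\frac18\min\{1,\gamma/\sqrt{w_v}\}$ in (a) gives
$$\mathcal R_n(\Pi,\mathcal A)\ge\frac1{112}\sum_v\min\{w_v,\gamma\sqrt{w_v}\}-p\,\mathsf S. \tag{7}$$

**Corollary 1.** *Let $\theta\in(0,\infty]$. Suppose that for every $0<w\le1/(16m)$ there is a design with $|I|=m$, all $w_v=w$, and $\mathsf S\le64\,\theta mw$. Then, with $\nu=\gamma/8$,*
$$\mathcal R_n(\Pi,\mathcal A)\gtrsim\min\Big\{1,\ \nu\sqrt m,\ \frac{m\nu^2}p\Big(1+\frac1\theta\Big)\Big\}.$$

*Proof.* Let $\epsilon_0=3p$ if $\theta>10^{-3}$, and $\epsilon_0=1792\,p\theta$ otherwise. In both cases $\epsilon_0\le3/10$ and $\epsilon_0\lesssim p/(1+1/\theta)$. Choose
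$$\epsilon_v=\epsilon=\max\{\epsilon_0,\ \tfrac3{10}\wedge\nu\sqrt m\},\qquad w=\frac1{16m}\wedge\frac{\nu^2}{\epsilon^2}.$$
Use Lemma 4(b) in the first case and Lemma 4(a) in the second. Either gives $\mathcal R_n\ge m\epsilon w/42\gtrsim\epsilon\wedge(m\nu^2/\epsilon)$. The claim follows because $\frac3{10}\wedge\nu\sqrt m\le\epsilon\le\max\{\epsilon_0,\nu\sqrt m\}$. ∎

### A.3 Two Designs

The first design places near-ties at many heights at once. Each extra leaf can profit from only a small mass, however deep it is.

**Lemma 5.** *Let $2\le M\le\sqrt N$ and $N\ge s^2$, where $s=2^k$. Let $I$ be a set of nodes of height at least 2 in the complete tree of depth $k$. Let $0<x\le1/(16s)$ and $\omega_v=4^{\mathrm{ht}(v)}x$, and suppose $\sum_{v\in I}\omega_v\le1/2$. Then there is a design in $\Pi_k$ with $w_v=\omega_v/4$ whose slack for $\mathcal A(\infty,s+t)$ is at most $16tx$.*

*Proof.* **Construction.** Give each internal node its own $M$ features. At $v\in I$, the tree $\pi_c$ reads feature number $c_v$ of that node. At any other node it reads the first feature. It moves to child $v0$ or $v1$ according to the bit read, and it outputs the last bit read, as a sign.

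Call a node *clean* at a point if its $M$ features are equal there. Under $\mu_0$, all nodes are clean and their bits are independent and uniform. For $v\in I$, obtain $\mu_v$ from $\mu_0$ by two changes: the bits of the ancestors of $v$ are set to lead to $v$, and the $M$ features of $v$ are made independent and uniform. Put
$$\mu=\Big(1-\sum_{v\in I}\omega_v\Big)\mu_0+\sum_{v\in I}\omega_v\mu_v.$$

When the subtree rooted at $u$ is clean, write $T_u\in\{\pm1\}$ for its output. Let $G_v$ be the points in the support of $\mu_v$ at which $v$ is not clean and $T_{v0}\ne T_{v1}$. Let $H$ be the rest of the support of $\mu$.

The sets $G_v$ are disjoint, and all the $\pi_c$ agree on $H$. Under $\mu_v$, the signs $T_{v0}$ and $T_{v1}$ are uniform, independent of each other, and independent of the features of $v$. So this is a design with $w_v=\omega_v/4$.

**Step 1: one leaf has small correlation with a subtree.** Fix a conjunction $Q$. Let $Q_u$ be the conjunction of its literals on the subtree rooted at $u$. Let $q_u$ be the number of height-one nodes in that subtree that carry a literal of $Q$. Put $b_u=\mathbb E_{\mu_0}[T_u\mathbf 1_{Q_u}]$. We claim that
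$$b_u=0\ \text{ if }q_u=0,\qquad |b_u|\le2^{-\mathrm{ht}(u)}\ \text{ always}. \tag{8}$$

If $q_u=0$, flipping all height-one bits preserves $Q_u$ and negates $T_u$. This proves the first claim. The second is immediate at height one. At a greater height, conditioning on the bit of $u$ gives
$$|b_u|\le\tfrac12\big(|b_{u0}|\,\mu_0(Q_{u1})+|b_{u1}|\,\mu_0(Q_{u0})\big).$$
If $q_{u0},q_{u1}\ge1$, both probabilities are at most $1/2$. Otherwise one of the two terms vanishes. In either case $|b_u|\le\frac12\max\{|b_{u0}|,|b_{u1}|\}$, and (8) follows by induction.

**Step 2: one leaf isolates little of $G$.** For $v\in I$,
$$\mu_v(Q\cap G)-\mu_v(Q\cap H)\le-\mathbb E_{\mu_v}[T_{v0}T_{v1}\mathbf 1_Q].$$
Let $q$ be the value of $q_u$ at the root. Different nodes are independent under $\mu_v$. Each of the $q-q_v$ constrained height-one nodes outside the subtree of $v$ satisfies its literals with probability at most $1/2$. Hence
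$$\big|\mathbb E_{\mu_v}[T_{v0}T_{v1}\mathbf 1_Q]\big|\le|b_{v0}|\,|b_{v1}|\,2^{-(q-q_v)}.$$

Call $v$ *branching* if $q_{v0},q_{v1}\ge1$. By (8), the last bound is zero unless $v$ is branching, and then it is at most $4^{1-\mathrm{ht}(v)}2^{-(q-q_v)}$.

A branching proper ancestor of $v$ has a strictly larger count than $v$. So branching nodes with a common value $d=q-q_v$ have disjoint subtrees. Each of these subtrees contains a constrained height-one node, and only $d$ such nodes lie outside any one of them. There are thus at most $d+1$ branching nodes with this value. Summing over $v$,
$$\mu(Q\cap G)-\mu(Q\cap H)\le4x\sum_{d\ge0}(d+1)2^{-d}=16x. \tag{9}$$

**Step 3: few leaves can abstain.** Let $f$ have at most $s+t$ leaves, of which $L_0$ abstain. Apply (8) at the root to each non-abstaining leaf. Since $\mu\ge\mu_0/2$ and $\mu_0$ is supported on $H$,
$$\ell(f)\ge\tfrac12\,\mathbb E_{\mu_0}[1-fT_{\rm root}]\ge\tfrac12\Big(1-\frac{s+t-L_0}s\Big).$$
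That is, $L_0\le t+2s\,\ell(f)$. Summing (9) over the abstaining leaves gives
$$\mu(f=0)\le2\ell(f)+16xL_0\le(2+32xs)\,\ell(f)+16tx\le4\ell(f)+16tx.\qquad∎$$

The second design leaves no slack at all to shallow trees.

**Lemma 6.** *Let $1\le h\le k$, $N\ge4^k$ and $m=2^{k-h}$. There is a design in $\Pi_k$ with $|I|=m$ and $w_v=1/(4m)$ whose slack for $\mathcal A(k+h-1,\infty)$ is zero.*

*Proof.* Use $k-h$ uniform address bits and $m$ blocks, one for each address. Each block consists of $M$ strings of $h$ bits. This takes at most $k+2^{k-1}M\le N$ features.

The address and the blocks are independent. With probability $1/2$ a block is uniform. Otherwise it is *tied*, meaning that it is uniform subject to its $M$ strings having equal parities.

The tree $\pi_c$ reads the address $v$ and outputs the parity, as a sign, of string $c_v$ in block $v$. Let $G_v$ be the points with address $v$ at which the parities of block $v$ are not all equal. This is a design with $w_v=1/(4m)$.

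Let $Q$ be a conjunction of at most $k+h-1$ literals with $\mu(Q)>0$. Given $Q$, the address and the blocks remain independent. Call a block *light* if $Q$ fixes fewer than $2h$ of its bits. These bits then contain at most one complete string, so they are uniform whether or not the block is tied. A light block is therefore tied with conditional probability $1/2$.

Suppose $Q$ leaves $i$ address bits free. It then fixes at most $2h-1+i$ block bits, so at most $i$ blocks are not light. The address is conditionally uniform on $2^i$ values, and $i\le2^i/2$. The addressed block is thus light with conditional probability at least $1/2$, and so $\mu(H\mid Q)\ge1/4$. Summing over the abstaining leaves gives $\mu(f=0)\le4\ell(f)$. ∎

### A.4 Proof of the Lower Bound in Theorem 1

Write $\mathcal R_n$ for the minimax regret in the theorem.

**No budget.** Apply Lemma 5 with $I$ the $s/4$ nodes of height 2, and then Corollary 1 with $\theta=\infty$. For any output class,
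$$\mathcal R_n\gtrsim\min\{1,\ \alpha\sqrt s,\ s\alpha^2/p\}. \tag{10}$$

**Depth budget.** If $j<k$, apply Lemma 6 with $h=j+1$, and then (7). This gives
$$\mathcal R_n\gtrsim1\wedge\alpha\sqrt{2^{k-j}-1}. \tag{11}$$
For $j=k$, the right side is zero and (11) follows from (10).

**Leaf budget.** We show that for $t\ge1$, $1\le h\le k$, and any depth budget,
$$\mathcal R_n\gtrsim\min\{1,\ \alpha\sqrt{2^{k-h}},\ F_h\}. \tag{12}$$
The case $h=1$ follows from the case $h=2$, so let $h\ge2$. Put $c_1=1/(32\cdot1344)$. If $t>c_1h^2s$, then $F_h\lesssim s\alpha^2/p$ and (10) suffices. Assume therefore that $t\le c_1h^2s$.

Apply Lemma 5 with $I$ the set of all nodes of heights $2,\dots,h$. Its conditions hold for $x\le x_1=1/(2^{h+2}s)$. By (7),
$$\mathcal R_n\ge\Psi(x)-16ptx,\qquad \Psi(x)=\frac s{224}\sum_{i=2}^h\min\{2^{i-1}x,\ \gamma\sqrt x\}.$$
At least $\lfloor h/2\rfloor\ge h/3$ of the indices satisfy $2^{i-1}\ge2^{h/2}\ge h/2$. Hence
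$$\Psi(x)\ge32c_1\,sh\min\{hx,\ \gamma\sqrt x\}.$$
It follows that $\Psi(x)\ge32ptx$ whenever $x\le x_2=(c_1sh\gamma/(pt))^2$.

Take $x=x_1\wedge x_2$, so that $\mathcal R_n\ge\Psi(x)/2$. If $x=x_2$, this is at least $16ptx_2\gtrsim F_h$. If $x=x_1$, the term $i=h$ alone gives $\Psi(x)\gtrsim1\wedge\gamma\sqrt{2^{k-h}}$. This proves (12).

**Combining the bounds.** Suppose some $h\in\{1,\dots,j\}$ has $F_h\ge\alpha\sqrt{2^{k-h}}$, and take the smallest such $h$. Then (12) gives $\mathcal R_n\gtrsim1\wedge\alpha\sqrt{2^{k-h}}$. The term indexed by $h-1$ in the theorem is at most $2\alpha\sqrt{2^{k-h+1}}$, so the claimed bound holds.

If there is no such $h$, then either $j=0$ or (12) gives $\mathcal R_n\gtrsim1\wedge F_j$. Together with (11), this matches the term indexed by $j$.

Only (11) uses the depth budget, so the bound for $j=k$ holds at any depth. ∎

## B Doubly Robust Learner: Proof of Theorem 2

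**Upper bound.** Appendix A.1 applies with $j=k$ and $\sigma=4/\kappa^2$. The score has conditional bias
$$\mathbb E[\xi\mid X]-\tau_o=\frac{\hat p-p_o}{\hat p}\big(\hat g(1,\cdot)-g_o(1,\cdot)\big)+\frac{\hat p-p_o}{1-\hat p}\big(\hat g(0,\cdot)-g_o(0,\cdot)\big).$$
By (1), its $L_2$ norm is at most $\eta'=\sqrt2\,\eta/\kappa$. So, for any policies $f$ and $f'$,
$$|(W-\bar W)(f-f')|\le\eta'\sqrt{\mathbb P(f\ne f')}. \tag{13}$$

As before, we may assume $s\beta^2\le1$ and work on the event where (3) and (4) hold. These two bounds and (13) give
$$\mathrm{Reg}(\tilde\pi)\le C\rho(\beta)+\eta'.$$

For the bound of order $\eta^2$, note that $\eta'\sqrt a\le pa/4+\eta'^2/p$. Then (3) and (13) give
$$W(\tilde\pi)-W(\hat\pi)+p\,a(\tilde\pi)\ge\mathsf G-C\rho(\beta)-\eta'^2/p. \tag{14}$$
Let $\Delta=\bar W(\pi^*)-\bar W(\hat\pi)$ and $r=\mathbb P(\pi^*\ne\hat\pi)$. By (13), $W(\pi^*)-W(\hat\pi)\le\Delta+\eta'\sqrt r$.

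If $\Delta\le-pr/4$, this is at most $\eta'^2/p$. Otherwise, Lemma 2 with $h=k$ gives $pr/8\le m_k\mathsf G$. In that case $\eta'\sqrt r\le\mathsf G/2+4m_k\eta'^2/p$, and (4) gives $\Delta\le\mathsf G/2+C\rho(\beta)$. In both cases,
$$W(\pi^*)-W(\hat\pi)\le\mathsf G+C\rho(\beta)+4m_k\eta'^2/p.$$
Subtracting (14) yields $\mathrm{Reg}(\tilde\pi)\lesssim\rho(\beta)+m_k\eta'^2/p$. Since $t\ge2k$, we have $m_k\le1+4s^2/t$. Integrating the tail and using $\mathrm{Reg}\le1$ completes the upper bound.

**Lower bound.** Taking $\hat p=p_o$ and $\hat g\equiv1/2$ shows that $\mathcal R_n^\eta\ge\mathcal R_n$. It remains to prove the nuisance term for $\eta>0$.

Apply Lemma 5 with $M=2$ and with $I$ containing only the root. For every $w\le1/16$, this gives a design with $\mu(G)=w$ and $\mathsf S\le64(t/s^2)w$.

Let $U$ be uniform and independent of the features. Divide $[0,1]$ into $2n^2$ equal bins, and let $\zeta(U)$ be an independent uniform sign on each bin. Give the learner $\hat p\equiv\hat g\equiv1/2$. On $H$, let $p_o=1/2$ and use the outcomes of Lemma 4. On $G$, for $\epsilon\le3/10$, let
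$$p_o=\frac12+\frac\zeta4,\qquad Y(d)\sim\mathrm{Ber}\Big(\frac12+\epsilon\,\pi_c\cdot\big(d-\tfrac12-\zeta\big)\Big).$$

For every $\zeta$, Assumption 1 holds and $\tau_o=\epsilon\pi_c$ on $G$. So (5) holds. The left side of (1) equals $\frac5{32}w\epsilon^2$, so (1) holds whenever $\epsilon\sqrt w\le\eta$.

Averaging over the sign $\zeta$ gives
$$\mathbb E_\zeta\big[p_o(\tfrac12-\zeta)\big]=\mathbb E_\zeta\big[(1-p_o)(-\tfrac12-\zeta)\big]=0.$$
At a point of $G$, the averaged law of $(D,Y)$ is therefore uniform on $\{0,1\}^2$.

With probability at least $1/2$, the $n$ sampled values of $U$ fall in different bins. On that event, the averaged law of the sample does not depend on $c$. Any estimate of a uniform $c\in\{1,2\}$ thus errs with probability at least $1/4$, which gives (6).

Both conclusions of Lemma 4 now hold for $\mathcal R_n^\eta$ whenever $\epsilon\sqrt w\le\eta$. The proof of Corollary 1, with $m=1$, $\nu=\eta$ and $\theta=t/s^2$, gives the claimed nuisance term. ∎

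## C Missing Proofs from Section 4

### C.1 Proof of Theorem 3

**Upper bound.** We may assume $s\beta^2\le1$. Let $r=\mathbb P(\pi^*\ne\hat\pi)$. Applying (2) to the functions $\frac12\xi(\pi-\pi^*)$, $\pi\in\Pi$, gives
$$W(\pi^*)-W(\hat\pi)\le C\big(\beta\sqrt{sr}+s\beta^2\big).$$

The budget allows a copy of $\pi^*$ to be attached under any $l=\lfloor(L-s)/(s-1)\rfloor$ leaves of $\hat\pi$. Since $L\ge2s-1$, we have $l\ge1$ and $l\ge L/(6s)$. Partition the leaves into groups of size at most $l$. The argument of Lemma 2 then gives $pr/4\le(1+6s^2/L)\,\mathsf G$.

Using either this bound with AM–GM, or $r\le1$, we get
$$W(\pi^*)-W(\hat\pi)\le\mathsf G+C\min\Big\{\beta\sqrt s,\ \frac{s\beta^2}p\Big(1+\frac{s^2}L\Big)\Big\}.$$
Lemma 1 and integration of the tail finish the proof.

**Lower bound.** Let $m=\lfloor(s-1)/2\rfloor\ge s/4$. Use features $y_{v,a}$ for $v\in[m]$ and $a\in[M]$, and features $z_1,\dots,z_m$. There are $m(M+1)\le N$ of them. Let $\pi_c$ be the following rule list with $2m+1\le s$ leaves:

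> If some $y_{v,c_v}=1$, output $+1$. Otherwise, if some $z_i=1$, output $-1$. Otherwise, output $+1$.

Under $\mu_{yz}$, choose $v$ and $i$ independently and uniformly from $[m]$. Draw $y_{v,\cdot}$ uniformly from $\{0,1\}^M$, set $z_i=1$, and set all other features to zero. Obtain $\mu_y$ from $\mu_{yz}$ by setting $z=0$, and $\mu_z$ by setting $y=0$. For $w\le1/(16m)$, put $\omega=2mw\le1/8$ and
$$\mu=\omega\,\mu_{yz}+\frac{1-\omega}2(\mu_y+\mu_z).$$
The support points with $y_{v,\cdot}\ne0$ and $z\ne0$ form $G_v$. This gives a design with $w_v=w$, in which $\mu_y$ and $\mu_z$ are supported on $H$.

Let $Q$ be a conjunction. There are three cases.

- If no literal of $Q$ sets a $z$-feature to 1, then $\mu_{yz}(Q)\le\mu_y(Q)$.
- If no literal sets a $y$-feature to 1, then $\mu_{yz}(Q)\le\mu_z(Q)$.
- Otherwise $Q$ determines both $v$ and $i$, so $\mu_{yz}(Q)\le1/m^2$.

In every case, $\mu(Q\cap G)\le\mu(Q\cap H)+\omega/m^2$. Summing over the abstaining leaves gives
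$$\mathsf S\le L\omega/m^2\le32(L/s^2)\,mw.$$
Corollary 1 with $\theta=L/s^2$ proves the bound. ∎

### C.2 Proof of Proposition 1

In both parts $M=2$ and $|I|=1$. By (7), it suffices to find a design with zero slack and with $w\asymp1$ or $w\asymp1/s$, respectively.

**Depth-$k$ trees.** Let $\mu$ be uniform on $2k$ features. Let $\pi_1$ and $\pi_2$ be the parities of the first and last $k$ of them. Take $G=\{\pi_1\ne\pi_2\}$, so that $w=1/2$.

Let $f$ have at most $2^k+k-1$ leaves. After removing splits on unused or previously read features, a leaf of depth $d$ has mass $2^{-d}$. If $d<2k$, half of this mass lies in $H$. If $d<k$, then $\lambda$ is also balanced on that half. The contribution of the leaf to $\mu(f=0)-4\ell(f)$ is therefore at most
$$-2^{-d}\ \text{ if }d<k,\qquad 0\ \text{ if }k\le d<2k,\qquad 4^{-k}\ \text{ if }d=2k.$$

Let $\Delta$ be the sum of $2^{k-d}-1$ over the leaves of depth $d<k$. The tree has $2^k-1-\Delta$ internal nodes of depth less than $k$. It therefore has at most $k-1+\Delta$ other internal nodes.

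If any leaf has depth $2k$, there is an internal node at each of the $k-1$ depths $k,\dots,2k-2$. At most $\Delta$ internal nodes then have depth $2k-1$, so at most $2\Delta$ leaves have depth $2k$. Hence
$$\mu(f=0)-4\ell(f)\le2\Delta\,4^{-k}-\Delta\,2^{-k}\le0.$$

**Trees with $s$ leaves.** Use features $y_1,\dots,y_{s-1},z_1,\dots,z_{s-1}$. Let $\mu$ be uniform on the zero vector and the $2s-2$ unit vectors. Let $\pi_1=+1$ exactly when some $y_i=1$, and let $\pi_2=-1$ exactly when some $z_i=1$. Both are rule lists with $s$ leaves. On the support they disagree only at zero, so $G=\{0\}$ and $w=1/(2s-1)$.

A tree with at most $2s-2$ leaves has depth at most $2s-3$. Its leaf containing zero leaves one of these features unread, and so also contains a unit vector. If $f$ abstains at zero, it therefore also abstains on a point of $H$ of equal mass. Thus $\mu(f=0)\le2\ell(f)$, and the slack is zero. ∎
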